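\documentclass{article}
\usepackage{a4wide}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[section]{algorithm}
\usepackage{algorithmic}
\newcommand{\SO}{\tilde{O}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\rank}{rank}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\begin{document}

\title{Certified Computation of the Frobenius Form\\
of an Integer Matrix in Subcubic Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the computation, with no possibility of error, of the Frobenius
normal form of an arbitrary $n\times n$ integer matrix $A$. We give a Las
Vegas algorithm using an expected number of
$\SO(n^{(\omega+3)/2}\log\|A\|)$ bit operations, where $2<\omega\le3$ is a
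feasible exponent for matrix multiplication. The exponent is below $2.686$
with fast matrix multiplication and is $3$ with the classical one; fast
integer and polynomial arithmetic is used in both cases. The previous
exponents for a certified answer were $\omega+1$ and $4$. The algorithm
returns the invariant factors, without a transformation matrix. The same
bound follows for the minimal polynomial and for deciding similarity over
$\Q$. The main tool is an exact test for the poles of a rational matrix,
which trades the rank of a possible error against the number of primes
needed to see it.
\end{abstract}

\section{Introduction}

Two integer matrices are similar over $\Q$ exactly when they have the same
Frobenius normal form. This form is given by the invariant factors: the
first one is the minimal polynomial, and their product is the
characteristic polynomial. Over a field, all of them are computed in about
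the time of a matrix product \cite{KG85,Gie95,NP21}. Over the integers they
can have coefficients of more than $n$ bits, and Chinese remaindering costs
an extra factor $n$.

The known ways to reduce this factor give up the guarantee that the result
is right. Dumas, Pernet and Wan \cite{DPW05} stop the remaindering early,
or combine the integer minimal polynomial with one modular characteristic
polynomial. They call the second method ``Quasi-Las-Vegas'', because a
proper divisor of the minimal polynomial can escape its checks. The block
Krylov algorithm of Kaltofen and Villard \cite{KV04} reaches the exponent
$2.697263$, or $3.2$ with classical matrix multiplication, and is Monte
Carlo for these problems. To our knowledge the best certified method is
still that of Giesbrecht and Storjohann \cite{GS02}. It computes the form
modulo $\SO(n\log\|A\|)$ primes, so that its exponent is $4$ with classical
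multiplication and $\omega+1$ in general. This is at least cubic whatever
the value of $\omega$. In contrast, the determinant and the rank have Las
Vegas algorithms of exponent $\omega$ \cite{Sto05,Sto09}.

The difficulty is already present for the minimal polynomial $\mu$. One has
to prove that $\mu(A)=0$. The a priori size of this matrix is $n^3$ bits,
and the vanishing of a few random projections proves nothing.

In this article we give a Las Vegas algorithm of exponent $(\omega+3)/2$
for all the invariant factors of any integer matrix
(theorem~\ref{thm:main}). The idea is that an error of rank $\rho$ can
hide behind only about $n/\rho$ primes, and that it remains visible in one
of a few explicit projections of order about $\rho$. We therefore inspect
large projections modulo few primes and small projections modulo many
primes. No large matrix is ever computed to full precision.

Several ingredients come from earlier work. Villard \cite{Vil26} recently
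computed the determinant over a ring by halving the block size of a Krylov
sequence while doubling its length and its precision;
section~\ref{sec:krylov} is an integer version of this scheme. He also
introduced low rank perturbations to compute invariant factors
\cite{Vil00}. The projections are the rank condensers of Forbes and
Shpilka \cite{FS12} and Guruswami and Kopparty \cite{GK16}. A trade-off
between multiplicity and precision was used for the Smith form in
\cite{EGV00}. What is new is a reduction of the certification to questions
about poles (section~\ref{sec:cert}) and an error-free algorithm for these
questions (section~\ref{sec:test}). Section~\ref{sec:main} orders the
questions so that each answer justifies the Krylov compression needed for
the next one.

\section{Block Krylov sequences over the integers}\label{sec:krylov}

\subsection{Notations and tools}

Let $A\in\Z^{n\times n}$ with $n\ge2$, let $\|A\|$ be the largest absolute
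value of an entry, and let $\beta=\lceil\log_2(2n(1+\|A\|))\rceil$. The
notation $\SO$ hides powers of $\log(n\beta)$. We fix an exponent
$2<\omega\le3$ feasible over every commutative ring, for instance $3$ or
$2.3714$ \cite{ADV25}. Integer and polynomial arithmetic, multimodular
reduction and Chinese remaindering take softly linear time \cite{GG13}.

The invariant factors of $A$ are the monic polynomials
$\varphi_1,\dots,\varphi_n\in\Z[x]$, with $\varphi_{j+1}\mid\varphi_j$. We
set $\varphi_j=1$ for $j>n$. We use the following known results.
\begin{itemize}
\item[(T1)] Over a finite field with at least $n^2$ elements, the Frobenius
form of a matrix of order $n$, and the value at this matrix of a polynomial
of degree at most $n$, have Las Vegas algorithms in $\SO(n^\omega)$ field
operations \cite{Gie95}. A block Krylov matrix with $O(n)$ columns has the
same cost \cite{KG85}.
\item[(T2)] If a sequence of $m\times m$ matrices over a field has minimal
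left and right generators of degree at most $d$, then a minimal left
generator (a row reduced basis of its left relations) is obtained from
$2d+1$ terms in $\SO(m^\omega d)$ operations \cite{GJV03},
\cite[Theorem 2.6]{HNRS20}.
\item[(T3)] Let $B$ be a square matrix over $\Q$, and $\nu$ the sum of the
degrees of its first $m$ invariant factors. Any $m$ vectors generate an
invariant subspace of dimension at most $\nu$. For generic $X,Y$ with $m$
columns and $d\ge\nu/m$, the matrix $(X^TB^{i+j}Y)_{0\le i,j<d}$ has rank
$\nu$ \cite[\S2]{KV04}, \cite[Theorem 2.7]{HNRS20}.
\item[(T4)] If $\rank(B-A)\le c$, then $\varphi_{c+j}$ divides the $j$th
invariant factor of $B$ \cite{Tho80,Vil00}.
\item[(T5)] The rank of an integer matrix of dimensions $O(n)$ with $b$-bit
entries has a Las Vegas algorithm in $\SO(n^\omega b)$ bit operations
\cite{Sto09}.
\end{itemize}

One run of the algorithm uses the following random data. Let
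$P=(n\beta)^{C_0}$ for a large constant $C_0$. We draw four $n\times4n$
matrices $U,V,X,Y$ with independent uniform entries in $\{1,\dots,P\}$. We
write $U_{a,b}$ for the columns $a+1,\dots,b$ of $U$ and $U_b=U_{0,b}$, and
likewise for the others. We also draw a list of $\Gamma n\beta$ distinct
primes in $[P,2P]$, and call the first one $p$. For a power of two
$m\le4n$ we put
\[
d_m=\lceil n/m\rceil,\qquad
\cP_m=\{\text{the first $\Gamma d_m\beta$ primes of the list}\}.
\]
The integers that we reconstruct from $\cP_m$ will have $O(d_m\beta)$ bits.
The constant $\Gamma=O(C_0)$ is taken large enough for these
reconstructions and for lemma~\ref{lem:height}.

\subsection{Doubling a sketch}

Let $B$ be an integer matrix of order $n$. Let $L,R$ be integer matrices
with $n$ rows and the same number of columns, between $m$ and $2m$, whose
first columns are $X_m$ and $Y_m$ respectively. All entries have $O(\beta)$
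bits. The \emph{sketch of level $m$} of $(L,B,R)$ is the list of the first
$8d_m$ coefficients, known exactly, of
\[
\Theta=L^T(xI-B)^{-1}R=\sum_{i\ge0}L^TB^iR\;x^{-i-1}.
\]
Let $f\in\Z[x]$ be monic, of degree at most $4d_m$, with coefficients of
$O(d_m\beta)$ bits. Put
\[
G_i=L^Tf(B)B^iR,\qquad
\cH_m(B,f)=\bigl(X_m^Tf(B)B^{i+j}Y_m\bigr)_{0\le i,j<d_m}.
\]

\begin{algorithm}[htbp]
\caption{\texttt{Double}}\label{alg:double}
\begin{algorithmic}[1]
\REQUIRE a sketch of level $m$, $f$, and an upper bound $\nu$ on the rank
over $\Q$ of $(G_{i+j})_{i,j\ge0}$
\ENSURE the first $16d_m$ coefficients of $\Theta$, or FAIL
\FORALL{$\ell\in\cP_m$, working modulo $\ell$}
\STATE return FAIL if $\rank\cH_m(B,f)\ne\nu$
\STATE compute a minimal left generator $D$ of $(G_i)$, and the polynomial
matrix $N=fD\Theta$
\STATE expand $\Theta=(fD)^{-1}N$ to $16d_m$ terms
\ENDFOR
\STATE return the terms obtained by Chinese remaindering
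\end{algorithmic}
\end{algorithm}

\begin{lem}\label{lem:double}
Algorithm \texttt{Double} is correct and uses
$\SO(m^{\omega-2}n^2\beta)$ bit operations. Its requirement on $\nu$ holds
in particular if $\rank f(B)\le\nu$.
\end{lem}
\begin{proof}
Write $d=d_m$. The infinite Hankel matrix factors through $f(B)$, which
gives the last claim. Its rank modulo $\ell$ is at most $\nu$, and it
contains $\cH_m(B,f)$. So if step 2 succeeds, its first $d$ block rows and
columns span all the others, and both minimal generators have degree at
most $d$. The sketch gives $G_0,\dots,G_{2d}$, so (T2) applies. The series
$f\Theta$ is a polynomial matrix plus $\sum G_ix^{-i-1}$. Hence $N$ is a
polynomial matrix, and it depends on at most $5d$ terms of $\Theta$. As $D$
is row reduced, step 4 is a power series inversion.

For step 2, let $H(z)=\sum_iX_m^Tf(B)B^iY_m\,z^{i+1}$. The kernel of
$\cH_m(B,f)$ is isomorphic to the space of pairs of vectors $(u,r)$ of
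degree less than $d$ with $Hu\equiv r\bmod z^{2d}$. Its dimension is read
from the degrees of a minimal approximant basis \cite{GJV03}. Each of the
$O(d\beta)$ primes thus costs $\SO(m^\omega d)$, and $md=O(n)$.
\end{proof}

Since $d_{m/2}\le2d_m$, deleting rows and columns of the output gives
sketches of level $m/2$. Note that the output can be trusted only when the
bound $\nu$ has been proved.

\subsection{A candidate}

A \emph{candidate} is a list of monic polynomials $f_1,\dots,f_n\in\Z[x]$
such that $f_{j+1}\mid f_j$, the $f_j\bmod p$ are the invariant factors of
$A\bmod p$, and the coefficient of $x^{\deg f_j-i}$ in $f_j$ is at most
$2^{2\beta i}$ in absolute value. We set $f_j=1$ for $j>n$ and
$\nu_c=\deg(f_1\cdots f_c)$. The roots of $f_1$ have modulus at most
$2^{2\beta+1}$. The degrees sum to $n$, so that $\deg f_j\le n/j$ and there
are $O(\sqrt n)$ distinct $f_j$. For the same reason,
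\begin{equation}\label{eq:goal}
\text{if $\varphi_j\mid f_j$ for all $j$, then $\varphi_j=f_j$ for all $j$.}
\end{equation}

\begin{lem}\label{lem:cand}
With an expected number of $\SO((n^\omega+n^{5/2})\beta)$ bit operations
one obtains a candidate or FAIL. The result is $(\varphi_j)$ under the
following conditions.
\begin{itemize}
\item[\rm(L1)] The $\varphi_j\bmod p$ are the invariant factors of
$A\bmod p$, and the squarefree part of $\varphi_1$ is squarefree modulo $p$.
\item[\rm(L2)] Each $\cH_m(A,1)$ has rank $\deg(\varphi_1\cdots\varphi_m)$
modulo every prime of the list.
\end{itemize}
\end{lem}
\begin{proof}
Compute the invariant factors modulo $p$, hence the $\nu_m$. Compute
directly the sketch of $(X_m,A,Y_m)$ for the power of two $m\in[n,2n)$. Go
down to level $1$ by \texttt{Double}, with $f=1$ and $\nu=\nu_m$. Under
(L1) and (L2) this is correct by (T3). The Berlekamp--Massey algorithm
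modulo each prime then gives $\varphi_1$.

The other factors are obtained by Hensel lifting, as in \cite{Sto00}. Let
$r$ be the squarefree part of $\varphi_1$. For each distinct invariant
factor modulo $p$, with squarefree decomposition $\prod_t\bar g_t^{\,t}$,
lift the coprime factors $\bar g_t$ of $r\bmod p$ to $O(n\beta)$ bits and
form $\prod_tg_t^t$. Under (L1) this is the corresponding $\varphi_j$, by
uniqueness of the lifting. Each factor costs $\SO(n^2\beta)$
\cite[Chapters 14, 15]{GG13}.

Finally check the definition of a candidate, at the same cost. Return FAIL
if this check fails or if an earlier step could not be carried out. The
$\varphi_j$ pass the check, since their roots have modulus at most $n\|A\|$.
\end{proof}

From now on a candidate is fixed. We do not assume that it is right.

\section{Toward a certificate}\label{sec:cert}

Let $K$ be the least power of two with $K\ge n^{(\omega-1)/2}$, so that
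$K<2n$. The first $K$ factors will be certified through the matrices
\[
A_c=A+V_cU_c^T,\qquad 0\le c\le K.
\]
One expects $A_c$ to keep the factors $\varphi_{c+1},\dots,\varphi_n$, and
to replace the first $c$ ones by a single block with new eigenvalues.

\subsection{Split indices}

We say that $c$ is \emph{split} if $\Q^n=\cN_c\oplus\cZ_c$ for two
$A_c$-invariant subspaces such that
\begin{itemize}
\item $f_{c+1}(A_c)$ vanishes on $\cZ_c$;
\item the characteristic polynomial $J_c\in\Z[x]$ of $A_c$ on $\cN_c$ has
degree $\nu_c$, and is coprime to $f_1$ modulo every prime of the list.
\end{itemize}
Then $\cN_c$ and $\cZ_c$ are the image and the kernel of $f_{c+1}(A_c)$.

\begin{lem}\label{lem:split}
If $c$ is split then $\varphi_{c+1}\mid f_{c+1}$.
\end{lem}
\begin{proof}
By (T4), $\varphi_{c+1}$ divides the minimal polynomial of $A_c$, hence
$J_cf_{c+1}$. Modulo $p$, the characteristic polynomial of $A$ has the same
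roots as $f_1$. It is thus coprime to $J_c$ modulo $p$, and also over $\Q$
since both are monic. So $\varphi_{c+1}$ is coprime to $J_c$.
\end{proof}

\subsection{Two criteria on poles}

An interval $(a,b]$ is \emph{ready} if $b$ is split, the columns of
$V_{a,b}$ lie in $\cN_b$, and $U_{a,b}^T$ vanishes on $\cZ_b$. In this case
every $A_c$ with $a\le c\le b$ preserves $\cN_b$ and agrees with $A_b$ on
$\cZ_b$. A matrix over $\Q(x)$ is \emph{regular} if none of its entries has
a pole at a root of $f_1$.

\begin{lem}\label{lem:leaf}
Let $(a,b]$ be ready, with $f_{a+1}=f_b=g$, and let
$\Phi=I+U_{a,b}^T(xI-A_b)^{-1}V_{a,b}$. Then $\rank g(A_a)\le\nu_a$ if and
only if $\Phi/g$ is regular.
\end{lem}
\begin{proof}
Let $\mathcal O=\Q[x]/(g)$. The poles of $\Phi$ are roots of $J_b$, so
$\Phi$ is regular and acts on $\mathcal O^{b-a}$. On
$\cN_b\otimes\mathcal O$ the map $T=xI-A_b$ is invertible, and
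$xI-A_a=T+V_{a,b}U_{a,b}^T$. The maps $I+T^{-1}V_{a,b}U_{a,b}^T$ and
$I+U_{a,b}^TT^{-1}V_{a,b}=\Phi$ have isomorphic kernels. So the kernel of
$xI-A_a$ on $\cN_b\otimes\mathcal O$ has dimension $\dim_\Q\ker\Phi$. Its
cokernel, of the same dimension, is $\cN_b/g(A_a)\cN_b$. Moreover $g(A_a)$
vanishes on $\cZ_b$ because $f_{b+1}\mid g$. Therefore
\[
\rank g(A_a)=\nu_b-\dim_\Q\ker\Phi\ \ge\ \nu_b-(b-a)\deg g=\nu_a,
\]
with equality exactly when $\Phi$ is zero over $\mathcal O$.
\end{proof}

\begin{lem}\label{lem:node}
Let $(a,b]$ be ready and let $c$ be split, with $a<c<b$. Then $(a,c]$ is
ready if and only if the following two matrices are regular:
\begin{equation}\label{eq:rect}
U_{c,b}^T(xI-A_c)^{-1}V_{a,c},\qquad U_{a,c}^T(xI-A_c)^{-1}V_{c,b}.
\end{equation}
\end{lem}
\begin{proof}
If $(a,c]$ is ready, their poles are roots of $J_c$. Conversely, suppose
that they are regular. Let $v$ be a column of $V_{a,c}$ and $z$ its
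component in $\cZ_c$. The projection on $\cZ_c$ is a polynomial in $A_c$,
and $v\in\cN_b$, so $z\in\cN_b$. The vector $U_{c,b}^T(xI-A_c)^{-1}z$ is
regular, since this holds with $v$ and with $v-z\in\cN_c$ in place of $z$.
Its poles can only be roots of $f_{c+1}$, and it vanishes at infinity.
Hence it is zero: $U_{c,b}^TA_c^iz=0$ for all $i$.

It follows by induction that $A_b^iz=A_c^iz$, so $f_{c+1}(A_b)z=0$. But
$f_{c+1}(A_b)$ is invertible on $\cN_b$. Thus $z=0$ and $v\in\cN_c$. The
condition on $U_{a,c}$ follows from the second matrix by transposition,
which exchanges $U$ with $V$ and replaces $(\cN,\cZ)$ by
$(\cZ^\perp,\cN^\perp)$.
\end{proof}

\subsection{Changing the perturbation}

Let $\Sigma_k$ be the sketch of level $k$ of $(L,A,R)$ for
$L=[X_k\,|\,U_k]$ and $R=[Y_k\,|\,V_k]$. For $c\ge1$, let $k(c)$ be the
power of two in $[2c,4c)$. Note that $\deg f_{c+1}\le4d_m$ for all
$m\le k(c)$.

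If $c\le k$ then $A_c=A+R\Pi L^T$ for a diagonal matrix $\Pi$ of zeros and
ones. The series $\Theta$ of $(L,A,R)$ and $\Theta'$ of $(L,A_c,R)$ then
satisfy
\begin{equation}\label{eq:feedback}
\Theta'=(I-\Theta\Pi)^{-1}\Theta,\qquad\Theta=(I+\Theta'\Pi)^{-1}\Theta'.
\end{equation}
So each of the two sketches gives the other in
$\SO(k^{\omega-2}n^2\beta)$ bit operations, by series arithmetic modulo the
primes of $\cP_k$.

\begin{lem}\label{lem:prepare}
Let $1\le c\le K$ and $k=k(c)$. Suppose that $\Sigma_k$ is known and that
$\rank f_{c+1}(A_c)\le\nu_c$. There is a procedure \texttt{Prepare}$(c)$,
of cost $\SO(k^{\omega-2}n^2\beta)$, which returns FAIL or proves that $c$
is split. If it succeeds and $c$ is a power of two, it also computes
$\Sigma_c$. It succeeds if $c$ is split and each $\cH_m(A_c,f_{c+1})$,
$m\le k$, has rank $\nu_c$ modulo every prime of the list.
\end{lem}
\begin{proof}
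Let $B=A_c$ and $f=f_{c+1}$. Apply \eqref{eq:feedback}, and go down by
\texttt{Double}, with $\nu=\nu_c$, to the sketch of level $1$ of
$(X_1,B,Y_1)$. Modulo every prime, check that the minimal polynomial of the
sequence $X_1^Tf(B)B^iY_1$ has degree $\nu_c$ and is coprime to $f_1$.

Let $J$ be the characteristic polynomial of $B$ on the image of $f(B)$. It
is a monic integer polynomial of degree at most $\nu_c$, and it cancels
this sequence. If the checks succeed, $J$ therefore has degree $\nu_c$ and
reduces to the polynomials just computed. In particular $f(B)$ is
invertible on its image, so $\Q^n$ is the direct sum of its image and its
kernel. Thus $c$ is split.

If $c$ is a power of two then $k=2c$. Apply \texttt{Double} once to the
full sketch of $B$, keep the rows and columns given by $X_c,U_c,Y_c,V_c$,
and return to $A$ by \eqref{eq:feedback}. This gives $\Sigma_c$.
\end{proof}

\section{An exact test for poles}\label{sec:test}

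In this section $c\ge1$ is split, and $B=A_c$, $f=f_{c+1}$, $J=J_c$,
$k=k(c)$. Let $\kappa\le c$ be a power of two. Let $U'$ and $V'$ consist of
$\kappa$ columns of $U_k$ and of $V_k$, let $E\in\{0,I_\kappa\}$ and
$g\in\{1,f_c\}$. We have to decide whether $\Phi/g$ is regular, where
\[
\Phi=E+U'^T(xI-B)^{-1}V'.
\]
Since $Jf$ cancels $B$, the matrix $\Psi=Jf\Phi$ has its entries in
$\Z[x]$. With $h=fg$ we have $\Phi/g=\Psi/(Jh)$, so the question is whether
$h$ divides $\Psi$. We cannot afford to compute $\Psi$, which can have
$\kappa^2n^2\beta$ bits.

\subsection{Trading rank for precision}

Let $\alpha\in\F_p^*$ have order at least $16n$; it is found by random
trials, checking $16n$ powers each time. Let $W$ be the
$8\kappa\times\kappa$ integer matrix with entries $\alpha^{ij}\bmod p$,
indices starting at $0$. For a power of two $m\le2\kappa$, cut $W$ into
blocks $W_{m,t}$ of $m$ consecutive rows, $0\le t<8\kappa/m$. The next
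lemma is a two-sided form, over number fields, of the theorem of Guruswami
and Kopparty \cite{GK16}; see also \cite[Theorem 2.8]{FG14}. We recall
their argument.

\begin{lem}\label{lem:cond}
Let $S$ be a nonzero $\kappa\times\kappa$ matrix over a number field. There
are $m\le2\kappa$ and $t$ such that $\rank(W_{m,t}SW_{m,t}^T)>m/8$.
\end{lem}
\begin{proof}
Let $\rho=\rank S$ and let $m$ be the power of two in $[2\rho,4\rho)$.
First let $M$ be a $\kappa\times\rho$ matrix of rank $\rho$ over an
extension of $\F_p$, and $e_t=\rho-\rank W_{m,t}M$. View its columns as
polynomials $M_j(y)$ of degree less than $\kappa$. After column operations
their degrees are distinct. The determinant of
$(M_j(\alpha^iy))_{0\le i,j<\rho}$ then has degree less than $\rho\kappa$,
and its leading coefficient is a nonzero multiple of a nonzero Vandermonde
determinant. At $y=\alpha^{tm+s}$, for $0\le s\le m-\rho$, this matrix
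consists of rows of $W_{m,t}M$, so the determinant vanishes to order at
least $e_t$. These points are distinct. Hence
$\sum_te_t\le\rho\kappa/(m-\rho+1)\le2\rho\kappa/m$, and the mean of the
$e_t$ is at most $\rho/4$.

Now fix a prime of the number field above $p$. Write $S=M'S_0M''^T$ with
$S_0$ invertible of order $\rho$, where $M'$ and $M''$ are integral at this
prime and keep rank $\rho$ modulo it. Reduction cannot increase a rank, so
for some $t$ the ranks of $W_{m,t}M'$ and $W_{m,t}M''$ sum to at least
$3\rho/2$. Sylvester's inequality gives
$\rank(W_{m,t}SW_{m,t}^T)\ge\rho/2>m/8$.
\end{proof}

Put $\Psi_{m,t}=W_{m,t}\Psi W_{m,t}^T$. The entries of this matrix have
coefficients of $O(n\beta)$ bits, yet $O(n\beta/m)$ primes are enough.

\begin{lem}\label{lem:height}
If $h$ divides $\Psi_{m,t}$ modulo $\ell$ for all $m\le2\kappa$, all $t$
and all $\ell\in\cP_m$, then $h$ divides $\Psi$ in $\Z[x]$.
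\end{lem}
\begin{proof}
Otherwise $h$ has a root $\lambda$ whose multiplicity exceeds the order $s$
of $\Psi$ at $\lambda$. It is a root of $f_1$, hence an algebraic integer.
Write $\Psi=(x-\lambda)^sS+\cdots$, with $S\ne0$ over $\Z[\lambda]$. By
lemma~\ref{lem:cond}, some $W_{m,t}SW_{m,t}^T$ has a nonzero minor $\sigma$
of order $r$, with $m/8<r\le\kappa$.

Let $Q$ be the product of the primes of $\cP_m$. Division by the monic
polynomial $h$ gives $\Psi_{m,t}=h\Psi'+Q\Psi''$ over $\Z[x]$. The first
term does not contribute to the coefficient of $(x-\lambda)^s$. So
$W_{m,t}SW_{m,t}^T$ has its entries in $Q\Z[\lambda]$, and
$\sigma\in Q^r\Z[\lambda]$.

Let $\psi$ be the minor of $\Psi_{m,t}$ on the same rows and columns. Its
first nonzero Taylor coefficient at $\lambda$ is $\sigma$. The
corresponding submatrix of $W_{m,t}\Phi W_{m,t}^T$ has the form
$E''+U''^T(xI-B)^{-1}V''$, for integer matrices with entries of $O(\beta)$
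bits. Write $\det(xI-B)=J\tau$ with $\tau\in\Z[x]$. The Schur complement
formula gives
\[
\tau\psi=J^{r-1}f^r\Delta,\qquad
\Delta=\det\begin{bmatrix}xI-B&-V''\\U''^T&E''\end{bmatrix}.
\]
Let $\theta\in\Z[\lambda]$ be the first nonzero Taylor coefficient of
$f^r\Delta$ at $\lambda$. Comparing the two sides shows that
$J(\lambda)^{r-1}\theta\in Q^r\Z[\lambda]$. Since $J$ and $f_1$ are coprime
modulo every prime factor of $Q$, the element $J(\lambda)$ is a unit modulo
$Q^r$. So $\theta/Q^r$ is a nonzero algebraic integer, and some conjugate
of $\theta$ has modulus at least $Q^r>2^{\Gamma n\beta/8}$.

On the other hand $r\le c<2n$ and $r\deg f\le n$. Thus $f^r\Delta$ has
degree $O(n)$ and coefficients of $O(n\beta)$ bits. The conjugates of
$\lambda$ have modulus at most $2^{2\beta+1}$. Hence those of $\theta$ have
modulus $2^{O(n\beta)}$, with a constant that does not depend on $\Gamma$.
For $\Gamma$ large enough this is a contradiction.
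\end{proof}

\subsection{The algorithm}

Let $\Sigma_{m,t}$ be the sketch of level $m$ of
$([X_m\,|\,U'W_{m,t}^T],\,B,\,[Y_m\,|\,V'W_{m,t}^T])$. In
algorithm~\ref{alg:test}, all calls to \texttt{Double} use $f$ and
$\nu=\nu_c$, and any FAIL is passed on.

\begin{algorithm}[htbp]
\caption{\texttt{Regular}}\label{alg:test}
\begin{algorithmic}[1]
\REQUIRE a split index $c\ge1$, the sketch $\Sigma_k$, and $U',V',E,g$ as
above
\ENSURE whether $\Phi/g$ is regular, or FAIL
\STATE by \eqref{eq:feedback} and \texttt{Double}, compute the sketch of
level $2\kappa$ of $([X_{2\kappa}\,|\,U'],B,[Y_{2\kappa}\,|\,V'])$
\STATE multiply by the blocks of $W$ to get the four sketches
$\Sigma_{2\kappa,t}$
\FOR{$m=2\kappa,\kappa,\dots,1$ and $0\le t<8\kappa/m$}
\STATE apply \texttt{Double} to $\Sigma_{m,t}$, keeping $(D,N)$ for each
$\ell\in\cP_m$
\FORALL{$\ell\in\cP_m$}
\STATE let $M$ be the lower right $m\times m$ block of $D^{-1}N$ over
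$\F_\ell[x]/(h)$
\STATE return ``no'' if $M+fW_{m,t}EW_{m,t}^T\ne0$
\ENDFOR
\STATE if $m>1$, extract $\Sigma_{m/2,2t}$ and $\Sigma_{m/2,2t+1}$
\ENDFOR
\STATE return ``yes''
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:test}
Algorithm \texttt{Regular} never gives a wrong answer, and uses
$\SO((k^{\omega-2}+\kappa)n^2\beta)$ bit operations. It does not return
FAIL if each $\cH_m(B,f)$, $m\le k$, has rank $\nu_c$ modulo every prime of
the list.
\end{thm}
\begin{proof}
Since $c$ is split, $\rank f(B)=\nu_c$ and all calls to \texttt{Double}
are valid. The polynomial $J$ cancels each sequence $(G_i)$, so $JI$ is a
left multiple of $D$. Hence $\det D$ divides a power of $J$, and $D$ is
invertible over $\F_\ell[x]/(h)$. As $D^{-1}N=f\Theta$, the matrix tested
in step 7 is $J^{-1}\Psi_{m,t}$ modulo $(\ell,h)$. So the answer ``no''
implies $h\nmid\Psi$, and the answer ``yes'' implies $h\mid\Psi$ by
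lemma~\ref{lem:height}.

Steps 1 and 2 cost $\SO(k^{\omega-2}n^2\beta)$. We have
$\deg h\le2n/c\le4d_m$. The determinant and the adjoint of $D$ take
$O(m^\omega)$ operations in $\F_\ell[x]/(h)$ \cite{Vil26}, so step 6 costs
$\SO(m^\omega d_m)$. Level $m$ of the loop therefore costs
$(8\kappa/m)\cdot\SO(m^{\omega-2}n^2\beta)$. This is $\SO(\kappa n^2\beta)$
because $\omega\le3$.
\end{proof}

\section{The Las Vegas algorithm}\label{sec:main}

\subsection{The factors of small degree}

The factors of index larger than $K$ have degree less than $n/K$. They are
certified by ranks of integer matrices with short entries. One call to (T5)
for each distinct factor would be too expensive, so we use the following
extension. Its proof is given in appendix~\ref{app:profile}.

\begin{lem}\label{lem:profile}
Let $M$ be an $n\times O(n)$ integer matrix with $b$-bit entries. The ranks
of its first $j$ columns, for all $j$, can be computed by a Las Vegas
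algorithm in $\SO(n^\omega b)$ bit operations.
\end{lem}

\begin{lem}\label{lem:tail}
There is a procedure \texttt{Tail}, of expected cost
$\SO(n^\omega d_K\beta)$, which returns FAIL or proves that
$\varphi_j\mid f_j$ for all $j>K$. It succeeds if the candidate is right
and
\begin{itemize}
\item[\rm(L3)] for each power of two $k<2n$, the columns of
$\varphi_k(A)A^iY_k$, $0\le i<d_k$, span the image of $\varphi_k(A)$.
\end{itemize}
\end{lem}
\begin{proof}
The rank of $f_j(A)$ modulo $p$ is $\nu_j-j\deg f_j$. Suppose that its rank
over $\Q$ is the same, and let $\Lambda=f_j(A)\Z_{(p)}^n$. The surjection
from $\Lambda/p\Lambda$ onto $f_j(A)\F_p^n$ is then an isomorphism. The
latter module has $j-1$ generators over $\F_p[x]$. By Nakayama's lemma,
their lifts generate $\Lambda$ over $\Z_{(p)}[x]$. So
$f_j(A)\Q^n\simeq\bigoplus_i\Q[x]/(\varphi_i/\gcd(\varphi_i,f_j))$ has at
most $j-1$ nontrivial invariant factors, which means that
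$\varphi_j\mid f_j$. It is thus enough to compute these ranks over $\Q$.
They have the expected values if the candidate is right.

For each power of two $k$ with $K<k<2n$, we treat all $j\in(k/2,k]$
together. First check by (T5) that the columns of $f_k(A)A^iY_k$, $i<d_k$,
span the image of $f_k(A)$. We have $f_k\mid f_j$ and $\deg f_j\le2d_k$.
Multiplying by $(f_j/f_k)(A)$, we see that the image of $f_j(A)$ is spanned
by the columns of the $\gamma(A)Y_k$, where $\gamma$ runs over the
multiples of $f_j$ of degree less than $3d_k$.

These spaces of polynomials increase with $j$. Choose
$\gamma_1,\gamma_2,\dots$, each of the form $x^if_j$, so that every one of
the spaces has an initial segment of this list as a basis. The required
ranks are then those of initial segments of
$[\gamma_1(A)Y_k\,|\,\gamma_2(A)Y_k\,|\cdots]$. This matrix has $O(n)$
columns and entries of $O(d_k\beta)$ bits. By (T1), both it and $f_k(A)$
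are computed in $\SO(n^\omega)$ operations modulo each prime of $\cP_k$.
Lemma~\ref{lem:profile} concludes.
\end{proof}

\subsection{The complete algorithm}

The first $K$ factors are treated by bisection, from right to left. In this
order an index is always proved split before it is used in a test. In both
algorithms below, a failed check or a FAIL ends the run.

\begin{algorithm}[htbp]
\caption{\texttt{Certify}$(a,b)$}\label{alg:certify}
\begin{algorithmic}[1]
\REQUIRE a ready dyadic interval $(a,b]\subseteq(0,K]$
\ENSURE $a$ is split and $\varphi_j\mid f_j$ for $a<j\le b$, or FAIL
\IF{$f_{a+1}=f_b$}
\STATE check by \texttt{Regular}, at index $b$, that the matrix $\Phi/g$ of
lemma~\ref{lem:leaf} is regular
\STATE if $a>0$, call \texttt{Prepare}$(a)$
\ELSE
\STATE $c=(a+b)/2$; call \texttt{Certify}$(c,b)$
\STATE check by \texttt{Regular}, at index $c$, that the matrices
\eqref{eq:rect} are regular
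\STATE call \texttt{Certify}$(a,c)$
\ENDIF
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[htbp]
\caption{\texttt{CFF}: Certified Frobenius Form}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $A\in\Z^{n\times n}$
\ENSURE the invariant factors of $A$, or FAIL
\STATE draw the random data and compute a candidate $(f_j)$ by
lemma~\ref{lem:cand}
\STATE call \texttt{Tail}
\STATE compute $F=f_{K+1}(A_K)$ and $\Sigma_{2K}$ by (T1) and Chinese
remaindering
\STATE check by (T5) that $F$, $[F\,|\,V_K]$ and $[F^T\,|\,U_K]$ have rank
$\nu_K$
\STATE call \texttt{Prepare}$(K)$, then \texttt{Certify}$(0,K)$
\STATE return $(f_j)$
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:main}
Let $2<\omega\le3$ be a feasible exponent. For every
$A\in\Z^{n\times n}$, algorithm \texttt{CFF} returns either the invariant
factors of $A$ or FAIL, the latter with probability at most $1/2$. Its
expected cost is $\SO(n^{(\omega+3)/2}\beta)$ bit operations.
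Consequently the Frobenius form, the minimal and characteristic
polynomials, and the similarity over $\Q$ of two integer matrices have Las
Vegas algorithms with this expected cost.
\end{thm}

\begin{proof}
\emph{Correctness.} This part holds for all values of the random data.
After step 4 and \texttt{Prepare}$(K)$, the index $K$ is split. The columns
of $V_K$ lie in the image $\cN_K$ of $F$, and those of $U_K$ lie in the
image $\cZ_K^\perp$ of $F^T$. So $(0,K]$ is ready.

We prove the specification of \texttt{Certify} by induction on $b-a$. If
$f_{a+1}=f_b$, lemma~\ref{lem:leaf} gives $\rank f_{a+1}(A_a)\le\nu_a$. For
$a>0$, \texttt{Prepare} then shows that $a$ is split. For $a=0$ we get
$f_1(A)=0$, so $0$ is split with $\cN_0=0$. By lemma~\ref{lem:split},
$\varphi_j\mid\varphi_{a+1}\mid f_{a+1}=f_j$ for $a<j\le b$. In the other
case $(c,b]$ is ready, and the first recursive call shows that $c$ is
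split. Step 6 is therefore a valid use of \texttt{Regular}, and it shows
that $(a,c]$ is ready by lemma~\ref{lem:node}. The second call concludes.
The size conditions of section~\ref{sec:test} hold, since $b-a\le b$ in the
first case, while $b-c=c-a\le c$ and $b\le k(c)$ in the second.

The sketches are available when needed. Indeed the positive indices used
are $K$ and the midpoints of the bisected intervals, and they are prepared
in decreasing order. Let $c$ be one of them and $k=k(c)$. If $k=2K$, then
$\Sigma_k$ comes from step 3 of \texttt{CFF}. Otherwise $k$ is $K$ or the
midpoint of the bisected interval $(0,2k]$, and \texttt{Prepare}$(k)$ has
already produced $\Sigma_k$.

With lemma~\ref{lem:tail} we obtain $\varphi_j\mid f_j$ for all $j$, so the
output is right by \eqref{eq:goal}.

\medskip\emph{Probability of success.} In this part $\nu_c$ denotes
$\deg(\varphi_1\cdots\varphi_c)$. By (T4),
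$J_c=\det(xI-A_c)/(\varphi_{c+1}\cdots\varphi_n)$ is a polynomial in $x$
and in the entries of $U,V$, with integer coefficients. We add one
condition to (L1)--(L3).
\begin{itemize}
\item[(L4)] For $1\le c\le K$, and modulo every prime of the list, $J_c$ is
coprime to $\varphi_1$ and each $\cH_m(A_c,\varphi_{c+1})$ has rank at
least $\nu_c$.
\end{itemize}

Suppose that the four conditions hold. Then the candidate is right and
\texttt{Tail} succeeds. The space $\Q^n$ is the direct sum of
$A_c$-invariant subspaces $\cN_c$ and $\cZ_c$, with characteristic
polynomials $J_c$ and $\varphi_{c+1}\cdots\varphi_n$. By (T4),
$\varphi_{c+j}$ divides the $j$th invariant factor of $A_c$ on $\cZ_c$, and
the degrees force equality. So every $c$ is split. The $A$-invariant
subspace generated by $V_c$ is also $A_c$-invariant, and $A_c$ acts like
$A$ on the quotient. It therefore contains $\cN_c$, and it is equal to
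$\cN_c$ by (T3). With the transposed argument, this shows that every
interval is ready. So step 4 of \texttt{CFF} succeeds, and all the tested
matrices are regular by lemmas~\ref{lem:leaf} and~\ref{lem:node}. By (L4),
neither \texttt{Prepare} nor \texttt{Regular} returns FAIL.

It remains to see that the conditions are likely. Changing the last columns
of the first $c$ companion blocks of the Frobenius form is a perturbation
of rank at most $c$. It can merge these blocks into the companion matrix of
any monic polynomial of degree $\nu_c$, in particular of one coprime to
$\varphi_1$. For the corresponding rational $U,V$, the image of
$\varphi_{c+1}(A_c)$ is this cyclic block. By (T3), the matrices in (L4)
then have rank $\nu_c$ for generic $X,Y$. Similarly (T3), applied to $A$
and to its restriction to the image of $\varphi_k(A)$, gives the ranks in
(L2) and (L3) for generic $X,Y$.

Over $\Q$, conditions (L2)--(L4) thus follow from the nonvanishing of
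$O(n\log n)$ resultants and minors. These are nonzero polynomials of degree
$O(n^2)$ in the entries of $U,V,X,Y$. By the Schwartz--Zippel lemma, one of
them vanishes with probability at most $n^{O(1)}/P$. Otherwise their values
are nonzero integers of $(n\beta)^{O(1)}$ bits, and it suffices that no
prime of the list divides them. Condition (L1) holds if $p$ avoids two more
such integers: the discriminant of the squarefree part of $\varphi_1$, and
the determinant of an integer transformation to Frobenius form of
polynomial size \cite{GS02}. The primes are drawn independently of
$U,V,X,Y$, among $\Omega(P/\log P)$ values. So the probability of failure
is at most $1/2$ for $C_0$ large enough.

\medskip\emph{Cost.} Step 1 costs $\SO((n^\omega+n^{5/2})\beta)$, and steps
2 to 4 cost $\SO(n^\omega d_K\beta)$, with $d_K=O(n^{(3-\omega)/2})$. Both
are within the bound.

In step 5, each index is used for at most one call to \texttt{Prepare} and
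three calls to \texttt{Regular}. The intervals at a given depth are
disjoint, so the orders $\kappa$ sum to $O(K\log n)$. Now count the indices
$c$ with $k(c)=k$. There are at most $k$ of them. Apart from $k/2$, they
are midpoints of dyadic intervals inside $(k/4,k/2]$ on which $\deg f_j$ is
not constant. The degree drops at most $4n/k$ times in this range, and each
drop belongs to $O(\log n)$ dyadic intervals. So there are
$\SO(\min(k,n/k))$ such indices. By lemma~\ref{lem:prepare} and
theorem~\ref{thm:test}, step 5 costs
\[
\SO\Bigl(\Bigl(K+\sum_{k}\min(k,n/k)\,k^{\omega-2}\Bigr)n^2\beta\Bigr),
\]
where $k$ runs over the powers of two up to $2K$. Each term of the sum is
at most $n^{(\omega-1)/2}$, and $K<2n^{(\omega-1)/2}$.
\end{proof}

\section{Conclusion}

We have shown that the Frobenius form of an integer matrix can be computed
and certified in subcubic time. With classical matrix multiplication and
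small entries, the cost is that of one modular run of the LU-Krylov
algorithm of \cite{DPW05}, up to logarithmic factors. The algorithm has not
been implemented, and we make no claim about its practical speed.

We do not reach the exponent $\omega$. The dominant cost of the test for
poles comes from errors of rank one, which need $O(\kappa)$ scalar
projections at full precision. The many distinct factors of index near
$\sqrt n$ cost as much in total, so both terms would have to be improved.
It also remains to obtain the same bound without randomization.

{\footnotesize
\begin{thebibliography}{99}
\bibitem{ADV25} J.~Alman, R.~Duan, V.~Vassilevska Williams, Y.~Xu, Z.~Xu,
and R.~Zhou. More asymmetry yields faster matrix multiplication. In
\emph{SODA}, 2025.
\bibitem{BLS23} S.~Birmpilis, G.~Labahn, and A.~Storjohann. A fast
algorithm for computing the Smith normal form with multipliers for a
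nonsingular integer matrix. \emph{J. Symbolic Comput.}, 116, 2023.
\bibitem{DPW05} J.-G.~Dumas, C.~Pernet, and Z.~Wan. Efficient computation
of the characteristic polynomial. In \emph{ISSAC}, 2005. arXiv:cs/0501074.
\bibitem{EGV00} W.~Eberly, M.~Giesbrecht, and G.~Villard. On computing the
determinant and Smith form of an integer matrix. In \emph{FOCS}, 2000.
\bibitem{FG14} M.~A.~Forbes and V.~Guruswami. Dimension expanders via rank
condensers. arXiv:1411.7455, 2014.
\bibitem{FS12} M.~A.~Forbes and A.~Shpilka. On identity testing of tensors,
low-rank recovery and compressed sensing. In \emph{STOC}, 2012.
\bibitem{GG13} J.~von zur Gathen and J.~Gerhard. \emph{Modern Computer
Algebra}. Cambridge University Press, third edition, 2013.
\bibitem{Gie95} M.~Giesbrecht. Nearly optimal algorithms for canonical
matrix forms. \emph{SIAM J. Comput.}, 24(5), 1995.
\bibitem{GS02} M.~Giesbrecht and A.~Storjohann. Computing rational forms of
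integer matrices. \emph{J. Symbolic Comput.}, 34(3), 2002.
\bibitem{GJV03} P.~Giorgi, C.-P.~Jeannerod, and G.~Villard. On the
complexity of polynomial matrix computations. In \emph{ISSAC}, 2003.
\bibitem{GK16} V.~Guruswami and S.~Kopparty. Explicit subspace designs.
\emph{Combinatorica}, 36(2), 2016.
\bibitem{HNRS20} S.~G.~Hyun, V.~Neiger, H.~Rahkooy, and \'E.~Schost.
Block-Krylov techniques in the context of sparse-FGLM algorithms.
\emph{J. Symbolic Comput.}, 98, 2020. arXiv:1712.04177.
\bibitem{KV04} E.~Kaltofen and G.~Villard. On the complexity of computing
determinants. \emph{Comput. Complexity}, 13, 2004.
\bibitem{KG85} W.~Keller-Gehrig. Fast algorithms for the characteristic
polynomial. \emph{Theoret. Comput. Sci.}, 36, 1985.
\bibitem{NP21} V.~Neiger and C.~Pernet. Deterministic computation of the
characteristic polynomial in the time of matrix multiplication.
\emph{J. Complexity}, 67, 2021.
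\bibitem{Sto00} A.~Storjohann. Computing the Frobenius form of a sparse
integer matrix. Manuscript, 2000.
\bibitem{Sto05} A.~Storjohann. The shifted number system for fast linear
algebra on integer matrices. \emph{J. Complexity}, 21(4), 2005.
\bibitem{Sto09} A.~Storjohann. Integer matrix rank certification. In
\emph{ISSAC}, 2009.
\bibitem{Tho80} R.~C.~Thompson. Invariant factors under rank one
perturbations. \emph{Canad. J. Math.}, 32(1), 1980.
\bibitem{Vil00} G.~Villard. Computing the Frobenius normal form of a sparse
matrix. In \emph{CASC}, 2000.
\bibitem{Vil26} G.~Villard. On computing the determinant over a ring.
arXiv:2611.07786, 2026.
\end{thebibliography}
}

\appendix
\section{On the rank profile of an integer matrix}\label{app:profile}

\subsection{Shrinking a presentation}

A \emph{presentation of size $(N,b)$} of a matrix $\Phi\in\Q^{m\times m}$
is an identity $\Phi=CT^{-1}B$, where $B,C,T$ are integer matrices with
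$b$-bit entries, $T$ is nonsingular of order $N\ge m$, and $b\ge\log_2N$.

We use the outer product adjoint formula, as computed by Birmpilis, Labahn
and Storjohann \cite{BLS23}. For $T$ as above, their Las Vegas algorithm
finds in $\SO(N^\omega b)$ bit operations the Smith invariants
$s_N\mid\dots\mid s_1$ of $T$, and integer vectors $a_j,a'_j$ reduced
modulo $s_j$, such that $T^{-1}-\sum_ja_j{a'_j}^T/s_j$ is an integer
matrix. The proof below cuts this formula into digits, in the manner of
their partial linearization.

\begin{lem}\label{lem:shrink}
There is an absolute constant $c_1$ with the following property. From a
presentation of size $(N,b)$ of $\Phi\in\Q^{m\times m}$, a Las Vegas
algorithm computes one of size at most $(c_1m,\,c_1Nb/m)$ in
$\SO(N^{\omega+1}b/m)$ bit operations.
\end{lem}
\begin{proof}
We first make the entries small in absolute value. Draw $R$ uniformly in
$\{1,\dots,16m^2\}^{m\times m}$, and put $T'=T+BRC$ and $\Phi'=CT'^{-1}B$.
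The determinant of $T'$ is a nonzero polynomial of degree at most $m$ in
$R$, affine in each entry. Its logarithmic derivative with respect to
$R_{ji}$ is $\Phi'_{ij}$. So $\Phi'_{ij}$ is $0$ or $1/(R_{ji}-\xi)$, where
$\xi$ depends only on the other entries. With probability at least $3/4$,
$T'$ is therefore nonsingular and $\|\Phi'\|\le1$. Assume this for now.

Compute the outer product formula of $T'$. Let $b'=\lceil Nb/m\rceil$ and
$s=s_{m+1}$, with $s=1$ if $N=m$. The product of the $s_j$ has $O(Nb)$
bits, so $s$ has $O(b')$ bits. Modulo integer matrices,
\[
s\Phi'\equiv\sum_{j\le m}v_jw_j^T/t_j,\qquad
t_j=s_j/s,\quad v_j=Ca_j\bmod t_j,\quad w_j=B^Ta'_j\bmod t_j.
\]
These vectors are obtained by two matrix products, after cutting the
$a_j,a'_j$ into $O(m)$ vectors of $b'$-bit digits. In the radix $z=2^{b'}$,
write $t_j=\sum_{i<n_j}t_{ji}z^i$ and $v_j=\sum_{i<n_j}v_{ji}z^i$, with
$\sum_jn_j=O(m)$. Let $y_{ji}$ be the row vector of the fractional parts of
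$z^iw_j^T/t_j$. Then
\[
zy_{ji}-y_{j,i+1}\quad(i<n_j-1),\qquad\sum_it_{ji}y_{ji},\qquad
C_2=s\Phi'-\sum_{j,i}v_{ji}y_{ji}
\]
all have integer entries of $O(b')$ bits.

The first two families are obtained from the $z$-ary expansions of the
$w_j/t_j$ to $n_j+O(1)$ digits. They form a square system
$T_1(y_{ji})=B_1$ of order $O(m)$, with $\det T_1=\pm\prod_jt_j$. If $C_1$
is the matrix with columns $v_{ji}$, we have
$s\Phi'=C_2+C_1T_1^{-1}B_1$. This identity gives $C_2$ by a computation
modulo an integer of $O(b')$ bits coprime to $\det T'$. Hence
\[
\Phi'=\tilde CT_2^{-1}\tilde B,\qquad
\tilde C=[C_2\,|\,C_1],\quad
T_2=s\begin{bmatrix}I&0\\0&T_1\end{bmatrix},\quad
\tilde B=\begin{bmatrix}I\\B_1\end{bmatrix}.
\]
Since $\Phi=(I-\Phi'R)^{-1}\Phi'$, the matrix
$\tilde T=T_2-\tilde BR\tilde C$ is nonsingular and
$\Phi=\tilde C\tilde T^{-1}\tilde B$. This presentation has size
$(O(m),O(b'))$.

Finally we check the result, so that the assumption on $\Phi'$ cannot cause
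an error. By (T5), we test that $\tilde T$ is nonsingular and that
\[
\rank\begin{bmatrix}T&0&B\\0&\tilde T&\tilde B\\C&-\tilde C&0\end{bmatrix}
=\rank T+\rank\tilde T,
\]
which means that the two presentations have the same value. If not, we
start again. Each step costs $\SO(N^\omega b')$.
\end{proof}

\subsection{Proof of lemma \ref{lem:profile}}

\begin{proof}
Let $M$ have $m$ columns. Elimination modulo a random prime gives a
tentative column rank profile $j_1<\dots<j_r$, and a set of $r$ rows, forming
a matrix $B$, whose submatrix $T$ on these columns is nonsingular. The
profile is right unless the prime divides a fixed nonzero minor. Check by
(T5) that $M$ has rank $r$. Then $T^{-1}B$ expresses all columns of $M$ in
terms of the chosen ones. Let $C$ be the $m\times r$ matrix whose $i$th
column is the unit vector of index $j_i$. The profile is right if and only
if $\Phi=CT^{-1}B$ is upper triangular, and if it is not we start again.

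After padding $T$ with an identity block, and increasing $b$ by
$O(\log n)$, we have to decide whether an $m\times m$ matrix with a
presentation of size at most $(c_1m,b)$ is upper triangular. Fix a large
constant $e$. If $m\le e$, compute $\Phi$. Otherwise cut $\Phi$ into
$e\times e$ blocks, of orders between $m/(2e)$ and $2m/e$. A block
$C'T^{-1}B'$ below the diagonal is zero if and only if
$\bigl[\begin{smallmatrix}T&B'\\C'&0\end{smallmatrix}\bigr]$ has the rank
of $T$, which (T5) decides. The $e$ diagonal blocks are shrunk by
lemma~\ref{lem:shrink} and treated recursively.

Outside the recursive calls the cost is $\SO(m^\omega b)$. Each call has
order at most $2m/e$ and entries of at most $2c_1^2eb$ bits. From one depth
to the next, the sum of the quantities $m^\omega b$ is thus multiplied by
at most $2^{\omega+1}c_1^2e^{2-\omega}$. As $\omega>2$, this factor is
below $1/2$ for $e$ large enough, and the total is $\SO(n^\omega b)$.
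\end{proof}

\end{document}
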